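\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\ksum}{\kappa_{\mathrm{SUM}}}
\newcommand{\kmax}{\kappa_{\mathrm{MAX}}}

\title{Swap Games with Local Information\\ on Graphs without Long Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{swap game} with $k$-local information, a pessimistic player sees
the network up to distance $k$. It replaces one incident edge by another only
if this lowers its cost in every network consistent with what it sees. The
cost is the sum (SUM) or the maximum (MAX) of its distances to the other
players. Tree equilibria have Price of Anarchy $\Theta(n)$ for $k\le 3$ and
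constant Price of Anarchy for $k\ge 4$ (Yoshimura and Yamauchi, 2019). We ask
which property of trees makes a constant radius sufficient. The
\emph{visibility threshold} of a graph class is the least $k$ for which the
equilibria in the class have bounded diameter. We show that
(i) for chordal graphs the threshold is exactly $4$ for SUM and exactly $5$
for MAX, and from the threshold on the largest equilibrium diameter is $3$ and
$4$, respectively,
(ii) for graphs with no induced cycle longer than $L$ the threshold lies
between $\lfloor L/2\rfloor$ and $\lfloor L/2\rfloor+11$ for MAX, and between
$\Omega(\sqrt L)$ and $O(L)$ for SUM, and
(iii) a hereditary class has a finite threshold for MAX if and only if its
induced cycles have bounded length.
\end{abstract}

\section{Introduction}

Many large networks are wired by their own participants. Each participant
wants short routes to the others, controls only its own links, and knows only
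its surroundings. A basic question is how far the participants must see in
order that every stable network is efficient.

The \emph{network creation game (NCG)} of Fabrikant et al.~\cite{FLMPS03}
models the participants as selfish players who buy edges at a fixed price. In
the \emph{swap game (SG)} of Alon et al.~\cite{ADHL13} there is no price, and
a move replaces one incident edge by another. A player minimizes the sum of
its distances in the SUM-SG and its largest distance in the MAX-SG. The
\emph{Price of Anarchy (PoA)} compares the worst equilibrium with the best
network, and it is at most the largest diameter of an equilibrium.

Bil\`o et al.~\cite{BGLP16} introduced players who see only the vertices
within distance $k$ and assume the worst about the rest. Yoshimura and
Yamauchi~\cite{YY19} studied such \emph{pessimistic} players in the SG and
found a phase transition on trees. For $k\le3$ both games have tree equilibria
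of diameter $\Theta(n)$. For $k\ge4$ a tree equilibrium has diameter at most
two in the SUM-SG and at most three in the MAX-SG.

In this paper, we ask which property of trees is responsible for this
transition. The proofs in~\cite{YY19} find an unhappy player at the end of a
branch, where the player sees a whole subtree and knows that nothing is hidden
behind it. A graph with cycles need not have a leaf, or even a cut vertex. We
show that cycles as such are harmless. A constant radius suffices in both
games whenever the \emph{holes}, that is, the induced cycles of length at
least four, have bounded length.

\subsection{Our results}

For a graph class $\C$, the \emph{visibility threshold} $\ksum(\C)$ is the
least $k\ge1$ such that the equilibria of the SUM-SG with $k$-local
information that belong to $\C$ have bounded diameter. It is $\infty$ if there
is no such $k$. We define $\kmax(\C)$ likewise. For trees both thresholds
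equal four~\cite{YY19}. For $L\ge3$, let $\C_L$ be the class of graphs with no
hole longer than $L$. Thus $\C_3$ is the class of chordal graphs.

\begin{itemize}
\item For chordal graphs the two games have different thresholds:
\[ \ksum(\C_3)=4,\qquad \kmax(\C_3)=5 . \]
From the threshold on, the largest diameter of a chordal equilibrium is
exactly three in the SUM-SG and exactly four in the MAX-SG.

\item For every $L\ge3$,
\[
\lfloor L/2\rfloor\le\kmax(\C_L)\le\lfloor L/2\rfloor+11,\qquad
\sqrt{L/2000}<\ksum(\C_L)\le3\lfloor L/2\rfloor+33 .
\]
When $k\ge3\lfloor L/2\rfloor+33$, a graph in $\C_L$ is an equilibrium of
either game with $k$-local information if and only if it is one with global
information.

\item A class $\C$ that is \emph{hereditary}, that is, closed under induced
subgraphs, satisfies $\kmax(\C)<\infty$ if and only if $\C\subseteq\C_L$ for
some $L$.
\end{itemize}

For fixed $k$ and $L$, all our lower bounds use equilibria of diameter
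$\Theta(n)$. Hence the same bounds hold if the threshold is defined by
constant PoA. For the SUM-SG we do not determine the order of growth in $L$.
The results concern equilibria and not convergence, since an edge swap can
create a hole. They do restrict where play can stop, whatever the initial
graph. For example, when $k\ge12$, every equilibrium of the MAX-SG with radius
at least $k$ has a hole of length at least $2k-20$.

\subsection{Related works}

With global information, Alon et al.~\cite{ADHL13} proved the diameter bounds
two and three for trees. Abiad, \`Alvarez, and Messegu\'e~\cite{AAM23} extended
the bound two in the SUM-SG to bipartite, block, and cactus graphs, and asked
about other classes. Block graphs are chordal. Our results show that for
chordal graphs the bound two fails and the correct bound is three. For general
graphs there is no constant bound, as Alimi et al.~\cite{ABGL26} recently
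showed for the SUM-SG and Alon et al.\ showed for the MAX-SG. To our
knowledge, our diameter bounds are new even for global information.

For the NCG, Bil\`o et al.~\cite{BGLP16} gave ranges of $k$, $n$, and the edge
price in which local and global equilibria coincide. Cord-Landwehr and
Lenzner~\cite{CL15} did so for players who move locally but can evaluate their
true cost. Our conditions involve only the holes of the graph and do not
depend on $n$.

We use several known ideas. Adding the gains of two opposite swaps appears
in~\cite{ADHL13,AAM23}. The choice of a smallest component in
Lemma~\ref{l:deadend} is in the spirit of the path argument of
Gy\'arf\'as~\cite{G87} and of the Dirac-type theorems of Chv\'atal, Rusu, and
Sritharan~\cite{CRS02}. Other sources are named where they are used.

\subsection{Organization}

Section~\ref{s:pre} defines the games and gives tests for improving swaps.
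Section~\ref{s:chordal} treats chordal graphs, and Section~\ref{s:holes}
treats graphs without long holes. Section~\ref{s:concl} lists open problems.

\section{Preliminaries}\label{s:pre}

We follow the model of~\cite{YY19}. A network is a finite simple connected
graph $G=(V,E)$ whose $n$ vertices are the players. We write $d_G(u,v)$, or
$d(u,v)$, for the distance, and $B_r(u)$ for the set of vertices within
distance $r$ of $u$. A \emph{geodesic} is a shortest path. The cost $c_u(G)$
of $u$ is $\sum_x d(u,x)$ in the SUM-SG and the eccentricity $\max_x d(u,x)$
in the MAX-SG. In a disconnected graph it is infinite.

The \emph{view} of $u$ is the subgraph induced by $B_k(u)$. A network $H$ is
\emph{compatible} with the view if $u$ has the same view in $H$. An \emph{edge
swap} $(v,w)$ at $u$ removes the edge $uv$ and adds the edge $uw$, where
$2\le d(u,w)\le k$. A prime denotes the graph after the swap. The swap is
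\emph{improving} if $c_u(H')<c_u(H)$ for every compatible $H$, and then $u$ is
\emph{unhappy}. A network without unhappy players is a \emph{$k$-equilibrium}
of the game.

A network compatible with a larger view is compatible with a smaller one.
Hence every $(k+1)$-equilibrium is a $k$-equilibrium, and so is every
equilibrium with global information. Conversely, a $k$-equilibrium of diameter
less than $k$ is an equilibrium with global information, because it is the
only network compatible with each view.

The \emph{social cost} is the sum of the costs of all players. The PoA of a
class $\C$, for given $n$ and $k$, is the largest ratio of the social cost of
an $n$-vertex $k$-equilibrium in $\C$ to the least social cost of a network
with the same numbers of vertices and edges. This ratio is at most the
diameter of the equilibrium. A network that contains a spanning star has
social cost $O(n^2)$ in the SUM-SG and $O(n)$ in the MAX-SG. A network of
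diameter $D$ has social cost $\Omega(D^3)$ and $\Omega(nD)$, respectively.
Thus equilibria of diameter $\Theta(n)$ give PoA $\Theta(n)$.

The first lemma is the version for swaps of Propositions 2.1 and 2.2
of~\cite{BGLP16}.

\begin{lemma}\label{l:view}
Let $(v,w)$ be an edge swap at $u$, and let $W$ be the view of $u$.
\begin{enumerate}
\item[(i)] In the SUM-SG, the swap is improving if and only if
$c_u(W')<c_u(W)$ and $d_{W'}(u,x)\le k$ for every $x$ with $d(u,x)=k$.
\item[(ii)] In the MAX-SG, the swap is improving if and only if
$c_u(W')<c_u(W)$. In this case $d_W(w,x)\le c_u(W)-2$ for every $x$ with
$d(u,x)=c_u(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions are necessary because $W$ is compatible, and so is $W$ with any
number of leaves attached to a vertex at distance $k$. For sufficiency, let
$H$ be compatible and let $y$ be a vertex of $H$ outside $W$. A geodesic from
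$u$ to $y$ passes through a vertex $x$ at distance $k$, and its part from $x$
to $y$ survives the swap. Hence
$d_H(u,y)-d_{H'}(u,y)\ge k-d_{W'}(u,x)$, which is nonnegative in (i) and
positive in (ii). For $y$ in $W$ we have $d_H(u,y)=d_W(u,y)$ and
$d_{H'}(u,y)\le d_{W'}(u,y)$. So $c_u(H')<c_u(H)$ in both cases. The last
claim holds because a path of $W'$ from $u$ to $x$ that is shorter than
$d(u,x)$ must begin with the new edge.
\end{proof}

The \emph{gain} of a swap at $u$ on a vertex $x$ is
$g(x)=d_G(u,x)-d_{G'}(u,x)$. The swap $(v,w)$ is a \emph{shortcut from $u$ to
$w$} if $v$ lies on a geodesic from $u$ to $w$. Its \emph{length} is $d(u,w)$.

\begin{lemma}\label{l:short}
A shortcut of length $\lambda$ from $u$ to $w$ satisfies, for every vertex $x$,
\[
d_{G'}(u,x)\le1+d(w,x)\qquad\text{and}\qquad d_{G'}(u,x)\le d(u,x)+\lambda-1 .
\]
\end{lemma}
\begin{proof}
If a geodesic from $w$ to $x$ avoids the removed edge $uv$, prefix it with
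$uw$. Otherwise it visits $v$ before $u$, and its part from $u$ to $x$
survives. This gives the first bound. For the second, if a geodesic from $u$
to $x$ begins with $uv$, replace this edge by $uw$ followed by a geodesic from
$w$ to $v$.
\end{proof}

The next lemma allows us to compute gains in $G$ rather than in the view.

\begin{lemma}\label{l:test}
Consider a shortcut of length $\lambda\le k$ at $u$ and a set
$U\subseteq B_{k-\lambda}(u)$. If $\sum_{x\in U}g(x)>0$ and $g(x)\ge0$ for all
$x\notin U$, then the shortcut is improving in the SUM-SG.
\end{lemma}
\begin{proof}
Let $\rho=k-\lambda+1$ and $d(u,x)\le\rho$. Take a geodesic of $G'$ from $u$
to $x$, of length $r$, and let $y$ be its vertex at position $j\ge1$. Then
$d(u,y)\le j+\lambda-1$ and $d(u,y)\le d(u,x)+r-j$. Adding these and using
$r\le d(u,x)+\lambda-1$ gives $d(u,y)\le k$. So the geodesic lies in $W'$, and
the gain on $x$ is the same in $W$ as in $G$.

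The vertices at distance exactly $\rho$ are outside $U$ and have nonnegative
gain. Every farther vertex of $W$ is reached by a geodesic through one of
them, so it has nonnegative gain in $W$ too. Now apply Lemma~\ref{l:view}(i).
\end{proof}

\section{PoA for chordal graphs}\label{s:chordal}

In this section, we determine both thresholds for chordal graphs. One small
graph is used in both games. Let $S$ consist of a clique $\{1,2,3,4\}$, called
the \emph{core}, and six \emph{tips} $s_{ij}$, where $s_{ij}$ is adjacent to
exactly $i$ and $j$. The graph $S$ is chordal. Two tips are at distance two if
their pairs intersect and at distance three otherwise.

\subsection{The SUM-SG}

For $k\le3$ there are trees of diameter $\Theta(n)$ that are $k$-equilibria of
the SUM-SG~\cite{YY19}. We show that radius four suffices for all chordal
graphs.

A vertex is \emph{simplicial} if its neighbors form a clique. Such a vertex is
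never an inner vertex of a geodesic. By a theorem of Dirac~\cite{D61}, every
nonempty chordal graph has a simplicial vertex, and it has two nonadjacent
ones unless it is complete.

\begin{lemma}\label{l:simp}
In a $4$-equilibrium of the SUM-SG, if a simplicial vertex $s$ is not a leaf,
then every neighbor of $s$ has eccentricity at most two.
\end{lemma}
\begin{proof}
Suppose a neighbor $v$ of $s$ has a vertex $w$ at distance three. The swap
$(s,w)$ at $v$ gains two on $w$. It loses one on $s$, since $s$ and $v$ have a
common neighbor. No geodesic from $v$ to another vertex uses the edge $vs$. So
$v$ is unhappy by Lemma~\ref{l:view}(i).
\end{proof}

\begin{theorem}\label{t:chsum}
For every $k\ge4$, the largest diameter of a chordal $k$-equilibrium of the
SUM-SG is three. Hence $\ksum(\C_3)=4$.
\end{theorem}
\begin{proof}
For the upper bound we may take $k=4$. Suppose $G$ is a chordal
$4$-equilibrium with two vertices $x,x'$ at distance four. Obtain $G_1$ from
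$G$ by deleting all simplicial vertices of $G$, and $G_2$ from $G_1$ by
deleting all simplicial vertices of $G_1$. The three inner vertices of any
geodesic from $x$ to $x'$ lie in $G_1$, so the middle one lies in $G_2$. In
particular, $G_1$ is not complete and $G_2$ is not empty. For $v$ in $G_1$,
let $\mu(v)$ be one plus the number of leaves of $G$ adjacent to $v$.

Let $u$ be simplicial in $G_1$. A vertex of eccentricity at most two is the
middle vertex of a geodesic from $x$ to $x'$, so $u$ has eccentricity at least
three. By Lemma~\ref{l:simp}, all neighbors of $u$ outside $G_1$ are leaves.
There is at least one such leaf $y$, since $u$ is not simplicial in $G$. We
claim that
\begin{equation}\label{e:heavy}
\mu(v)<\mu(u)\quad\text{for every $v\ne u$ in $G_1$ with $d(u,v)\le2$.}
\end{equation}
Let $z$ be the second vertex of a geodesic from $u$ to $v$. It lies in $G_1$.
Consider the swap $(u,z)$ at $y$. It loses one on $u$ and on each other leaf
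of $u$, which is $\mu(u)-1$ in total. It loses nothing else, because every
neighbor of $u$ in $G_1$ is equal or adjacent to $z$. It gains one on $v$ and
on each leaf of $v$, and these $\mu(v)$ vertices are in the view of $y$. Since
$y$ is not unhappy, Lemma~\ref{l:view}(i) gives~\eqref{e:heavy}.

By~\eqref{e:heavy}, any two simplicial vertices of $G_1$ are at distance at
least three. Two of them exist by Dirac's theorem, and their leaves are at
distance at least five. Thus no vertex of $G$ has eccentricity at most two. By
Lemma~\ref{l:simp}, every vertex outside $G_1$ is a leaf.

Now let $v$ be simplicial in $G_2$. It has two nonadjacent neighbors in $G_1$,
and they are not both in $G_2$. At most one neighbor of $v$ is simplicial in
$G_1$. So one of the two, say $u$, is simplicial in $G_1$, and the other, say
$w$, is in $G_2$. Every further neighbor of $v$ is a leaf or is adjacent to
$w$. Hence a geodesic that begins with the edge $wv$ ends at $v$, ends at a
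leaf of $v$, or continues through $u$. The swap $(v,u)$ at $w$ therefore loses
one on $v$ and on each of its leaves, and nothing else. It gains one on $u$
and on each of its leaves. By~\eqref{e:heavy} and Lemma~\ref{l:view}(i), $w$
is unhappy, a contradiction.

For the lower bound, we show that $S$, which has diameter three, is an
equilibrium with global information. A player of degree $\delta$ has cost at
least $2(n-1)-\delta$, with equality exactly when its eccentricity is at most
two, and its own swaps preserve its degree. The core vertices attain this
bound. The tip $s_{12}$ exceeds it by one, so it can improve only by reaching
eccentricity two. If it drops its edge to $2$, say, then the new neighbor must
be equal or adjacent to each of $s_{23}$, $s_{24}$, and $s_{34}$. There is no
such vertex.
\end{proof}

\subsection{The MAX-SG}

In the MAX-SG, the radius that suffices for trees does not suffice for chordal
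graphs.

\begin{theorem}\label{t:chmaxlow}
For $k\le4$, the MAX-SG has chordal $k$-equilibria of diameter $\Theta(n)$.
\end{theorem}
\begin{proof}
We may take $k=4$. Let $Y$ be $S$ with one leaf attached to each tip. To
construct a graph $X$, take a copy of $S$, called the \emph{outer} copy. For
each of its tips $s_{ij}$, take a new copy $Y_{ij}$ of $Y$ and join $s_{ij}$
to the four core vertices of $Y_{ij}$. Let $G$ consist of two copies of $X$
and an arbitrarily long path joining an outer core vertex of one to an outer
core vertex of the other. Every block of $G$ is the union of a clique and an
independent set, so $G$ is chordal. Its diameter is $n-O(1)$.

By Lemma~\ref{l:view}(ii), a player $u$ is not unhappy if there are vertices
$x,y$ with $d(u,x)=d(u,y)=4$ and $d(x,y)\ge5$. For an inner vertex of the
joining path, take one vertex on each side. The path does not change distances
inside a copy of $X$, so up to symmetry the table covers all other players.
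\begin{center}
\small
\begin{tabular}{lllc}
\hline
$u$ & $x$ & $y$ & $d(x,y)$\\
\hline
leaf at tip $12$ of $Y_{ij}$ & leaf at tip $13$ of $Y_{ij}$
 & leaf at tip $24$ of $Y_{ij}$ & 5\\
tip $12$ of $Y_{ij}$ & leaf at tip $34$ of $Y_{ij}$
 & outer core vertex $\ne i,j$ & 5\\
core vertex of $Y_{12}$ & core vertex of $Y_{13}$
 & core vertex of $Y_{24}$ & 5\\
outer tip $s_{12}$ & core vertex of $Y_{34}$ & tip of $Y_{13}$ & 5\\
outer core vertex $1$ & leaf of $Y_{12}$ & leaf of $Y_{13}$ & 8\\
\hline
\end{tabular}
\end{center}
Thus $G$ is a $4$-equilibrium.
\end{proof}

The next lemma uses the representation that underlies the known fact that odd
powers of chordal graphs are chordal~\cite{BP83}.

\begin{lemma}\label{l:ball}
Every connected chordal graph has vertices $u,w$ such that $B_5(u)=B_3(w)$ and
any two vertices of this set are at distance at most five.
\end{lemma}
\begin{proof}
A chordal graph is the intersection graph of a family $(T_v)_{v\in V}$ of
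subtrees of a tree~\cite{G74}. Let $F_v$ be the union of the $T_y$ with
$y\in B_2(v)$. It is a subtree, and $F_v$ meets $F_x$ if and only if
$d(v,x)\le5$. Root the tree, and choose $u$ so that the top node $z$ of $F_u$
is as deep as possible. If two subtrees meet, the deeper of their top nodes
lies in both. So $z\in F_x$ for every $x\in B_5(u)$, which gives the second
claim. Choose $w\in B_2(u)$ with $z\in T_w$. For $x\in B_5(u)$, the subtree
$T_w$ meets $F_x$, so $d(w,x)\le3$. Conversely, $B_3(w)\subseteq B_5(u)$
because $d(u,w)\le2$.
\end{proof}

\begin{theorem}\label{t:chmax}
For every $k\ge5$, the largest diameter of a chordal $k$-equilibrium of the
MAX-SG is four. Hence $\kmax(\C_3)=5$.
\end{theorem}
\begin{proof}
For the upper bound we may take $k=5$. Let $G$ be chordal with diameter at
least five, and take $u,w$ from Lemma~\ref{l:ball}. If $u$ has eccentricity at
least five, let $v=u$. Otherwise $V=B_5(u)$ and the diameter is exactly five,
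and we let $v$ be a vertex of eccentricity five. In both cases the view $W$ of
$v$ is induced by $B_3(w)$, with $c_v(W)=5$ and $c_w(W)\le3$. Thus
$d(v,w)\ge2$. By Lemma~\ref{l:short} applied to $W$, a shortcut from $v$ to
$w$ gives $c_v(W')\le4$. So $v$ is unhappy.

For the lower bound, take a triangle. For each of its three edges add two
vertices adjacent to both ends of the edge, and attach a leaf to each of these
six vertices. This graph is chordal and has diameter four. We apply the last
claim of Lemma~\ref{l:view}(ii). A leaf is at distance four from the other
five leaves, and no vertex is within distance two of five leaves. Every other
player has eccentricity three and is at distance three from at least two
leaves, and no vertex is within distance one of two leaves. So no player is
unhappy. The value of the threshold now follows with
Theorem~\ref{t:chmaxlow}.
\end{proof}

\section{PoA for graphs without long holes}\label{s:holes}

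Throughout this section, $L\ge3$ and $h=\lfloor L/2\rfloor$. We first give
equilibria of large diameter for small $k$. We then find a substitute for the
end of a branch in a tree, and use it to obtain an unhappy player in both
games.

\subsection{Impossibility with small visibility}

Cycles were used as equilibria of the NCG with local information
in~\cite{BGLP16}. They play the same role in the MAX-SG.

\begin{theorem}\label{t:maxlow}
Every network with minimum degree at least two and girth at least $2k+2$ is a
$k$-equilibrium of the MAX-SG. In particular, for fixed $L$ and $k<h$, the
class $\C_L$ contains $k$-equilibria of the MAX-SG of diameter $\Theta(n)$.
\end{theorem}
\begin{proof}
The view $W$ of a player $u$ is a tree, and at least two branches at $u$ reach
depth $k$. This gives vertices $x,y$ at distance $k$ from $u$ with
$d_W(x,y)=2k$. By Lemma~\ref{l:view}(ii), $u$ is not unhappy. For the second
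claim, join two cycles of length $L$ by a long path.
\end{proof}

Cycles do not work in the SUM-SG.

\begin{example}\label{x:cycle}
Let $k=3$, and let $u_0,u_1,u_2,u_3$ be consecutive vertices of a path or
cycle with at least eight vertices. In the view of $u_0$, the swap $(u_1,u_2)$
loses one on $u_1$, gains one on each of $u_2$ and $u_3$, and changes nothing
else. So it is improving in the SUM-SG. The graphs of maximum degree at most
two thus have $\ksum\le3$, while $\kmax=\infty$ by Theorem~\ref{t:maxlow}.
\end{example}

We therefore make every edge indispensable. Call a graph \emph{$k$-rigid} if
for every ordered pair $(u,v)$ of adjacent vertices there is a nonempty set
$Z$ of vertices at distance $k$ from $u$ such that
\begin{enumerate}
\item[(a)] every geodesic from $u$ to a vertex of $Z$ begins with the edge
$uv$, and
\item[(b)] $v$ is the only vertex within distance $k-1$ of all vertices of $Z$.
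\end{enumerate}
Condition (a) resembles the private targets of~\cite{ABGL26}. In a $k$-rigid
network, any swap $(v,w)$ at $u$ moves some vertex of $Z$ beyond distance $k$.
By Lemma~\ref{l:view}(i), the network is a $k$-equilibrium of the SUM-SG. Our
construction forces unique geodesics by step vectors in strictly convex
position, a standard device (see, e.g.,~\cite{CE06}).

\begin{theorem}\label{t:sumlow}
For fixed $k\ge3$ and $L\ge2000k^2$, the class $\C_L$ contains $k$-equilibria
of the SUM-SG of diameter $\Theta(n)$ for infinitely many $n$.
\end{theorem}
\begin{proof}
Let $e_0,\dots,e_4$ be the vectors $(5,0),(4,3),(3,4),(0,5),(-3,4)$. They have
Euclidean length five and are pairwise linearly independent. Let $\Gamma$ be
the infinite graph on $\mathbb Z^2\times\mathbb Z_5$ with \emph{line edges}
from $(p,i)$ to $(p+e_i,i)$ and \emph{cross edges} from $(p,i)$ to $(p,i+1)$.
We call $i$ the \emph{sheet} of $(p,i)$. The equality case of the triangle
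inequality gives the following for $r\ge1$.
\begin{enumerate}
\item[$(*)$] If $(p,l)$ is joined to both $(re_j,j)$ and $(-re_j,j)$ by walks
with at most $r$ line edges each, then $p=0$. A walk from $(0,l)$ to
$(\pm re_j,j)$ with at most $r$ line edges has exactly $r$, all in sheet $j$.
\end{enumerate}
We show that $\Gamma$ is $k$-rigid. By translation, let $v=(0,i)$.

If $uv$ is a cross edge, let $Z=\{(\pm(k-1)e_i,i)\}$. A walk of length at most
$k$ from $u$ to $Z$ uses a cross edge. By $(*)$ it also has $k-1$ line edges in
sheet $i$, so it has length $k$ and begins with $uv$. By $(*)$ again, a vertex
$(p,l)$ within distance $k-1$ of both vertices of $Z$ has $p=0$ and $l=i$.

If $uv$ is a line edge, let $Z$ consist of the four vertices
$(\pm(k-2)e_j,j)$ with $j\in\{i-1,i+1\}$. Consider a walk of length at most
$k$ from $u$ to one of them. It has one cross edge or at least three. Its
displacement has Euclidean length greater than $5(k-3)$, so it has at least
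$k-2$ line edges and hence exactly one cross edge. Since $e_i$ and $e_j$ are
independent, it has length $k$ and begins with $uv$.

For (b), let $(p,l)$ be within distance $k-1$ of all four vertices. If
$j\in\{i-1,i+1\}$ differs from $l$, then the walks to the two vertices in
sheet $j$ use a cross edge. By $(*)$ we get $p=0$, and each walk has only one
cross edge, so $l=j\pm1$. The sheets $i-1$ and $i+1$ are not consecutive in
$\mathbb Z_5$, so $l$ is neither of them. Thus $l$ is next to both, which
means $l=i$.

Conditions (a) and (b) involve only the subgraph induced by $B_{2k-1}(u)$.
Reducing both coordinates of $p$ modulo $20k$ preserves this subgraph. We
obtain a connected $k$-rigid graph with at most $2000k^2$ vertices.

Finally, arrange many copies of this graph in a row, so that consecutive
copies share one vertex and no vertex lies in three copies. Every cycle lies
in one copy, so the resulting graph is in $\C_L$, and its diameter is
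$\Theta(n)$. Geodesics between vertices of a copy stay in that copy, so (a)
persists. If a vertex outside the copy were within distance $k-1$ of all of
$Z$, then a cut vertex in the copy would be within distance $k-2$ of all of
$Z$. By (b) this cut vertex would be $v$, which is at distance $k-1$ from $Z$.
So (b) persists too.
\end{proof}

\subsection{Dead ends}

For a path $P=u_0u_1\ldots u_\ell$, let $P[i,j]=u_i\ldots u_j$. For a vertex
set $M$, let $N[M]$ consist of $M$ and its neighbors. A walk \emph{touches}
$M$ if it has a vertex in $N[M]$. If a geodesic from $y$ to $x$ touches a
vertex $z$, then
\begin{equation}\label{e:touch}
d(y,z)+d(z,x)\le d(y,x)+2 .
\end{equation}

\begin{lemma}\label{l:sep}
Let $G\in\C_L$, let $P=u_0\ldots u_\ell$ be a geodesic, and let
$M=P[p,p+h-1]$, where $2\le p\le\ell-h-1$. Then every walk from $P[0,p-2]$ to
$P[p+h+1,\ell]$ touches $M$.
\end{lemma}
\begin{proof}
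Suppose not. Extending the walk along $P$, we find a path from $u_{p-1}$ to
$u_{p+h}$ whose inner vertices avoid $N[M]$. A shortest such path is induced,
and it has length at least $h+1$ because $P$ is a geodesic. Together with
$P[p-1,p+h]$ it forms a hole of length at least $2h+2>L$.
\end{proof}

The following lemma finds a geodesic whose initial part is a dead end: every
long geodesic that starts there passes next to the remaining part.

\begin{lemma}\label{l:deadend}
Let $a\ge2$ and $\ell=h+2a$. Every network $G\in\C_L$ of diameter at least
$\ell$ has a geodesic $P=u_0\ldots u_\ell$ such that every geodesic of length
at least $\ell$ that starts at a vertex of $P$ touches $P[a,\ell]$.
\end{lemma}
\begin{proof}
For a geodesic $P=u_0\ldots u_\ell$, let $A(P)$ be the vertex set of the
component of $G\setminus N[P[a,\ell]]$ that contains $u_0$. Choose $P$ with
$|A(P)|$ minimum. If the statement fails, there is a geodesic
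$Q=q_0\ldots q_\ell$ with $q_\ell=u_i$ that does not touch $P[a,\ell]$. Then
$i\le a-2$, and all vertices of $Q$ lie in $A(P)$.

Let $M=Q[a,a+h-1]$. The distance from $q_\ell$ to $M$ is $a+1$, and
$u_i,\dots,u_{a-1}$ are within distance $a-1$ of $q_\ell$. Also, $P[a,\ell]$
does not touch $Q$. So $P[i,\ell]$ does not touch $M$.

Suppose $A(Q)$ contains a vertex $y$ of $N[P[a,\ell]]$. Walk from $q_0$ to $y$
inside $A(Q)$, move to $P[a,\ell]$, and follow $P$ to $u_i=q_\ell$. This walk
does not touch $M$, contrary to Lemma~\ref{l:sep} for $Q$.

Hence $A(Q)$ avoids $N[P[a,\ell]]$. It is connected and contains $q_0\in A(P)$,
so $A(Q)\subseteq A(P)$. But $q_\ell\in A(P)\setminus A(Q)$, which contradicts
the choice of $P$.
\end{proof}

\subsection{Constant PoA with large visibility}

In the MAX-SG, the player at the end of a dead end is unhappy.

\begin{theorem}\label{t:max}
If $k\ge h+11$, every $k$-equilibrium of the MAX-SG in $\C_L$ has radius at
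most $h+10$, and hence diameter at most $2h+20$.
\end{theorem}
\begin{proof}
We may take $k=h+11$. Suppose the radius is at least $k$. Take $P$ from
Lemma~\ref{l:deadend} with $a=4$ and $\ell=h+8=k-3$. The view $W$ of $u_0$
contains $P$, and $c_{u_0}(W)=k$. Consider the shortcut $(u_1,u_4)$ at $u_0$
and a vertex $x$ of $W$.

If $d(u_0,x)<\ell$, then $d_{W'}(u_0,x)\le\ell+2=k-1$ by Lemma~\ref{l:short}
applied to $W$. Otherwise a geodesic $Q$ from $u_0$ to $x$ has a vertex $y$
equal or adjacent to some $u_p$ with $p\ge4$. Then $d(u_0,y)\ge p-1$. The walk
$u_0u_4u_5\ldots u_p$, continued to $y$ and then along $Q$ to $x$, lies in
$W'$. Its length is at most
\[
(p-3)+1+d(u_0,x)-(p-1)=d(u_0,x)-1\le k-1 .
\]
So $c_{u_0}(W')<k$, and $u_0$ is unhappy by Lemma~\ref{l:view}(ii).
\end{proof}

In the SUM-SG this player may lose on a large set of nearby vertices. We
instead consider four players and show that at least one of them is unhappy.
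They form two pairs, and the next lemma describes one pair.

\begin{lemma}\label{l:pair}
Let $R=r_0r_1r_2\ldots$ be a geodesic of length at least six. Let $g$ be the
gain of the shortcut $(r_1,r_5)$ at $r_0$, and let $\bar g$ be the gain of the
shortcut $(r_4,r_0)$ at $r_5$. For every vertex $x$,
\begin{enumerate}
\item[(i)] $g(x)+\bar g(x)\ge-2$, and
\item[(ii)] if $p+d(r_p,x)\le d(r_0,x)+2$ for some $p\ge6$, then $g(x)\ge2$
and $\bar g(x)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f(i)=d(r_i,x)$. Lemma~\ref{l:short} gives $g(x)\ge f(0)-f(5)-1$ and
$\bar g(x)\ge f(5)-f(0)-1$, which proves (i). In (ii) we have
\[
f(5)\le p-5+f(p)\le f(0)-3,
\]
so $g(x)\ge2$. If $\bar g(x)<0$, every geodesic from $r_5$ to $x$ begins with
$r_5r_4$. Then $f(5)=f(4)+1\ge f(0)-3$, and both inequalities above are
equalities. So $R[5,p]$ extends to a geodesic from $r_5$ to $x$. It begins
with $r_5r_6$, a contradiction.
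\end{proof}

By~\eqref{e:touch}, the hypothesis of (ii) holds whenever a geodesic from
$r_0$ to $x$ touches some $r_p$ with $p\ge6$.

\begin{theorem}\label{t:sum}
If $k\ge3h+33$, every $k$-equilibrium of the SUM-SG in $\C_L$ has diameter at
most $3h+23$.
\end{theorem}
\begin{proof}
Put $s=h+6$, $a=s+6$, and $\ell=h+2a=3h+24$, so that $k\ge\ell+9$. Suppose the
diameter is at least $\ell$, and take $P$ from Lemma~\ref{l:deadend}. Let
$g_1,g_2,g_3,g_4$ be the gains of the four shortcuts along $P$
\[
u_0\to u_5,\qquad u_5\to u_0,\qquad u_s\to u_{s+5},\qquad u_{s+5}\to u_s .
\]
Let $M=P[6,s-1]$. It has $h$ vertices, so by Lemma~\ref{l:sep} every walk from
$u_0$ to $P[s+1,\ell]$ touches $M$. Define
\[
U=\{x\in V: d(u_0,x)<\ell\text{ and }d(u_s,x)<\ell\}.
\]
Every vertex of $U$ is within distance $\ell+4\le k-5$ of each of the four
players.

We first show that some shortcut has positive total gain on $U$. For any
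vertex $x$, take geodesics from $u_0$ to $x$ and from $u_{s+5}$ to $x$. At
least one of them touches $M$. If the first does, Lemma~\ref{l:pair}(ii) with
$R=P$ gives $g_1(x)+g_2(x)\ge2$. If the second does, the same lemma with
$R=u_{s+5}u_{s+4}\ldots u_0$ gives $g_3(x)+g_4(x)\ge2$. By
Lemma~\ref{l:pair}(i) for the other pair,
\[
g_1(x)+g_2(x)+g_3(x)+g_4(x)\ge0 .
\]
The inequality is strict for $x=u_0\in U$, because $g_1(u_0)=0$ and
$g_2(u_0)=4$. Hence $\sum_{x\in U}g_i(x)>0$ for some $i$.

Next, we show that all four gains are nonnegative on every $x\notin U$. It
suffices to verify the hypothesis of Lemma~\ref{l:pair}(ii) for both $R=P$ and
$R=P[s,\ell]$.

Suppose $d(u_0,x)\ge\ell$. By the choice of $P$, a geodesic from $u_0$ to $x$
touches some $u_p$ with $p\ge s+6$. By~\eqref{e:touch},
\[
p+d(u_p,x)\le d(u_0,x)+2\le s+d(u_s,x)+2,
\]
which gives both hypotheses.

Suppose $d(u_s,x)\ge\ell$. By the choice of $P$, a geodesic $Q$ from $u_s$ to
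$x$ has a vertex $y$ equal or adjacent to some $u_p$ with $p\ge s+6$. This
gives the hypothesis for $P[s,\ell]$. The part of $Q$ from $y$ to $x$ does not
touch $M$. Indeed, if it had a vertex $y'$ equal or adjacent to $u_q$ with
$q<s$, then
\[
s-q+1\ge d(u_s,y')=d(u_s,y)+d(y,y')\ge(p-s-1)+(p-q-2),
\]
and so $p\le s+2$. Now follow a geodesic from $u_0$ to $x$, return along $Q$
to $y$, and move to $u_p$. This walk touches $M$, and only its first part can
do so. This gives the hypothesis for $P$.

By Lemma~\ref{l:test}, one of the four players is unhappy, a contradiction.
\end{proof}

The diameter bounds in Theorems~\ref{t:max} and~\ref{t:sum} are both less than
$3h+33$. Also $\ksum(\C_L)\ge4$, since $\C_L$ contains all trees. Together with
Theorems~\ref{t:maxlow} and~\ref{t:sumlow}, this gives the following.

\begin{corollary}\label{c:thr}
For every $L\ge3$ we have $h\le\kmax(\C_L)\le h+11$ and
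$\sqrt{L/2000}<\ksum(\C_L)\le3h+33$. If $k\ge3h+33$, then in both games the
PoA of $\C_L$ is $O(L)$, and the $k$-equilibria in $\C_L$ are exactly the
equilibria with global information in $\C_L$.
\end{corollary}

\begin{corollary}\label{c:dich}
For a hereditary class $\C$, exactly one of the following holds in the MAX-SG.
\begin{enumerate}
\item[(i)] The holes of the graphs in $\C$ have bounded length,
$\kmax(\C)<\infty$, and the PoA of $\C$ is bounded for every $k\ge\kmax(\C)$.
\item[(ii)] The holes have unbounded length, $\kmax(\C)=\infty$, and for every
$k$ the PoA of $\C$ is $\Theta(n)$ for infinitely many $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
If the holes have bounded length, apply Theorem~\ref{t:max}. Otherwise $\C$
contains arbitrarily long cycles, because it is hereditary. By
Theorem~\ref{t:maxlow}, those of length at least $2k+2$ are $k$-equilibria.
\end{proof}

\section{Conclusion}\label{s:concl}

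We showed that the phase transition found by Yoshimura and Yamauchi extends
from trees to all graphs with holes of bounded length. On chordal graphs it
occurs at $k=4$ in the SUM-SG and at $k=5$ in the MAX-SG. In the MAX-SG the
threshold of $\C_L$ is $L/2$ up to an additive constant, and long holes are
the only obstruction in hereditary classes.

Several problems remain open. The first is the order of $\ksum(\C_L)$, which
we placed only between $\sqrt L$ and $L$. The second is to characterize the
hereditary classes with finite $\ksum$. By Example~\ref{x:cycle}, holes of
bounded length are not necessary, and graphs of bounded treewidth are a
natural next case. Finally, we do not know whether every chordal graph can be
brought to constant diameter by improving swaps with a constant radius.

\end{document}
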